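# Estimation and Variable Selection without a Subcohort in the Additive Hazards Model with a Baseline Common to the Sampling Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

In a case-cohort study the subcohort supplies the only covariate measurements on subjects who do not fail. We ask how much information depends on it when the additive hazards model holds with a baseline common to the sampling strata. Covariates are assumed bounded, hazards bounded and bounded away from zero, and both mildly regular in time. The semiparametric information is then the sum of within-stratum terms and an explicit between-stratum matrix that does not depend on the sampling fractions. If the dropout hazard is bounded away from zero, this matrix is exactly the information in a study with no subcohort. Under an identification condition, we attain the bound using only the covariates of the cases and the person-time of each stratum. Two strata generically satisfy this condition for any fixed number of covariates. This requires a nonzero effect, and one stratum in which the covariates are time-fixed, are independent of censoring, and have a support with interior points. If polynomially many noise covariates are added, independent of the original ones in that stratum, variable selection with the oracle property remains generically possible. We also show that with few strata and rare events the information in most directions can be very small.

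**Keywords:** Additive Hazards Model; Case-Only Sampling; Information Bound; Oracle Property; Stratified Case-Cohort Design; Variable Selection

## 1 Introduction

When covariates are expensive, the case-cohort design of Prentice (1986) measures them only on the cases and on a random subcohort. Borgan et al. (2000) drew the subcohort within strata formed from a cheap correlate of exposure. For the additive hazards model, Kulich & Lin (2000) adapted the estimator of Lin & Ying (1994) to case-cohort data by inverse probability weighting. Ni & Cai (2018) penalized a stratified version of this estimator and proved an oracle property when the number of covariates satisfies $d_n^2/n\to0$. In their formulation all strata share one baseline hazard, and follow-up times are known for the whole cohort.

The asymptotic variance of a weighted estimator contains a term proportional to $(1-\alpha)/\alpha$, where $\alpha$ is the sampling fraction. Better weights reduce its coefficient (Kulich & Lin, 2004; Breslow et al., 2009). Building on Robins et al. (1994), Nan et al. (2004) characterized the information bound for the Cox model by an integral equation, assuming sampling probabilities bounded away from zero. Zeng & Lin (2014) obtained efficient likelihood estimators for transformation models, under restrictions on how censoring depends on the unmeasured covariates. The closest precedent for our question is Chatterjee et al. (2003), who showed that parametric regression models can sometimes be fitted when subjects with certain outcomes are never sampled.

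We ask what is left of the information in the model of Ni & Cai when the subcohort is removed. The answer is an analysis of variance. The full-cohort information splits into parts within and between strata. Sampling acts only on the first part, and the cases retain all of the second, even when censoring depends on the unmeasured covariates. Under an identification condition, we recover the second part efficiently and use it to select a fixed number of active covariates. Under the distributional restrictions of Theorem 4, two strata generically suffice, and $d_n$ may be any power of $n$. To our knowledge these results are new.

Several ideas are borrowed. Weighting events by the inverse intensity is due to Stoyan & Grabarnik (1991). Related moment conditions were combined with instrumental variables by Mullahy (1997) and D'Haultfoeuille (2010), and here the stratum acts as the instrument. Our estimator minimizes a likelihood ratio statistic, in the manner of Anderson & Rubin (1949). The genericity proof uses the covering method of Sauer et al. (1991).

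## 2 The Additive Hazards Model under Stratified Case-Cohort Sampling

The cohort has $n$ subjects in a fixed number $S\ge2$ of strata, with sizes $n_s$. Subject $i$ of stratum $s$ has a failure time $T_{si}$, a censoring time $C_{si}\le\tau$, and an external covariate path $Z_{si}(\cdot)$. The two times are independent given the path. Put $X=\min(T,C)$, $\Delta=1(T\le C)$, $N(t)=\Delta1(X\le t)$ and $Y(t)=1(X\ge t)$. In every stratum the failure hazard is

$$h=h(t,Z)=h_0(t)+\beta_0^TZ(t). \tag{1}$$

The baseline $h_0$, the covariate laws and the censoring hazards $\mu_s(t,Z)$ are unknown. We write $E_s$ for expectation in stratum $s$, $dM=dN-Yh\,dt$, and $v^{\otimes2}=vv^T$.

The nonzero components of $\beta_0$ are the first $k$, where $k$ is fixed. When $d_n$ grows, the candidates are the first $d_n$ members of a fixed infinite sequence of covariates, and conditioning on $Z$ refers to the whole sequence.

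The stratum and $O=(X,\Delta,\Delta Z)$ are observed for everyone. In addition, $Z$ is observed on a simple random sample of $\tilde n_s$ subjects from each stratum. We assume $\tilde n_s/n_s\to\alpha_s\in[0,1]$ and allow $\tilde n_s=0$.

When there is a subcohort, the weighted estimator $\tilde\beta_n$ of Ni & Cai solves

$$\sum_{s,i}\int_0^\tau\rho_{si}(t)\{Z_{si}(t)-\tilde Z(t)\}\{dN_{si}(t)-Y_{si}(t)\beta^TZ_{si}(t)dt\}=0 .$$

The weight $\rho_{si}(t)$ is one for a case and zero for an unsampled noncase. For a sampled noncase it is the reciprocal of the sampled fraction among the noncases at risk in that stratum. The vector $\tilde Z(t)$ is the weighted covariate mean of the subjects at risk.

## 3 Estimation and Variable Selection without a Subcohort

### 3.1 Loss Function

Divide $(0,\tau]$ into $K=\lceil n^{1/3}\rceil$ intervals $I_m$ of length $b=\tau/K$, and define

$$\ell_{sm}(a,\beta)=\sum_{i=1}^{n_s}\int_{I_m}\big[\log\{a+\beta^TZ_{si}(t)\}\,dN_{si}(t)-aY_{si}(t)\,dt\big].$$

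If the baseline in stratum $s$ were $a_{sm}$ on $I_m$, the full-cohort log-likelihood would be

$$\sum_{s,m}\ell_{sm}(a_{sm},\beta)-\beta^T\sum_{s,i}\int_0^\tau Y_{si}Z_{si}\,dt .$$

Only the last term involves unmeasured covariates, and it does not involve the baseline. It therefore cancels from the log-likelihood ratio for the hypothesis of a common baseline. We take that ratio as the loss function:

$$D_n(\beta)=\sum_{m=1}^K\Big\{\sum_{s}\max_a\ell_{sm}(a,\beta)-\max_a\sum_{s}\ell_{sm}(a,\beta)\Big\}. \tag{2}$$

Each maximum is over the values of $a$ for which the logarithms are defined. Computing $D_n$ requires only the person-time in each cell and the covariates of each case at its failure time.

Because $D_n$ need not be convex, we also need a starting value. For a known $\epsilon\in(0,1)$, let

$$\Theta=\{(a,\beta):\epsilon+\|\beta\|_1\le a\le\epsilon^{-1}-\|\beta\|_1\},$$

and define

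$$R_n(\beta)=\max_m\ \min_{a:(a,\beta)\in\Theta}\ \max_s\ \big|(n_sb)^{-1}\partial_a\ell_{sm}(a,\beta)\big|. \tag{3}$$

An empty minimum is $+\infty$.

### 3.2 Asymptotic Properties

We use the following notation:

$$w_s(t)=\pi_sE_s\{Y(t)/h\},\qquad \bar z_s(t)=\frac{E_s\{Y(t)Z(t)/h\}}{E_s\{Y(t)/h\}},\qquad \pi_s=\lim n_s/n,$$

$$w=\sum_sw_s,\qquad \bar z=\sum_sw_s\bar z_s/w,\qquad \phi_s=\bar z_s-\bar z,$$

$$\mathcal B=\int_0^\tau\sum_sw_s\phi_s^{\otimes2}dt,\qquad \mathcal W_s=E_s\int_0^\tau\frac{Y(Z-\bar z_s)^{\otimes2}}{h}\,dt .$$

The full-cohort information of Lin & Ying (1994) equals $\mathcal B+\sum_s\pi_s\mathcal W_s$. Let $\mathcal I(\alpha)$ be the semiparametric information per cohort member at sampling fractions $\alpha=(\alpha_1,\dots,\alpha_S)$. Let $\mathcal J_s(\alpha_s)$ be the corresponding information for stratum $s$ studied alone.

Conditions and proofs are in the Appendix. Conditions (A) and (B) impose boundedness and Lipschitz continuity. Condition (C) bounds the dropout hazard away from zero.

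**Theorem 1.** Let the number of covariates be fixed. Under Conditions (A) and (B), for every $\alpha\in[0,1]^S$,

$$\mathcal I(\alpha)=\mathcal B+\sum_s\pi_s\mathcal J_s(\alpha_s),\qquad \alpha_s\mathcal W_s\le\mathcal J_s(\alpha_s)\le\mathcal W_s .$$

If Condition (C) also holds, then $\mathcal J_s(\alpha_s)\downarrow\mathcal J_s(0)=0$ as $\alpha_s\downarrow0$. In particular, $\mathcal I(0)=\mathcal B$.

To describe estimation, define the population version of (3) by

$$\Psi_s(t,a,\beta)=E_s\Big[Y(t)\Big\{\frac{h(t,Z)}{a+\beta^TZ(t)}-1\Big\}\Big],$$

$$R(\beta)=\sup_{t\le\tau}\ \min_{a:(a,\beta)\in\Theta}\ \max_s|\Psi_s(t,a,\beta)|.$$

Then $R(\beta_0)=0$. For fixed $p\ge\max(k,1)$, let $\mathcal B_p$ be the leading $p\times p$ block of $\mathcal B$. We call the first $p$ covariates *case-identified* if $\mathcal B_p$ is nonsingular and $R(\beta)>0$ for every $\beta\ne\beta_0$ supported on them.

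**Theorem 2.** Assume Conditions (A) and (B), fit the first $p$ covariates, and suppose that $\mathcal B_p$ is nonsingular.

(i) Newton's method for $D_n$, started at any consistent estimator, converges with probability tending to one to a local minimizer $\hat\beta_n$. It satisfies

$$n^{1/2}(\hat\beta_n-\beta_0)=\mathcal B_p^{-1}n^{-1/2}\sum_{s,i}\int_0^\tau\frac{\phi_s(t)}{h(t,Z_{si})}\,dM_{si}(t)+o_p(1)\ \to\ N(0,\mathcal B_p^{-1})$$

in distribution, and $n^{-1}\nabla^2D_n(\hat\beta_n)\to\mathcal B_p$ in probability.

(ii) If these covariates are case-identified, any minimizer of $R_n$ is consistent. Whether or not they are, $\tilde\beta_n$ is consistent if $\min_s\tilde n_s\to\infty$.

Thus, for a fixed set of case-identified covariates and under Condition (C), $\hat\beta_n$ is efficient with no subcohort. It remains efficient for any subcohort of size $o(n)$. If only nonsingularity is known, a subcohort growing arbitrarily slowly gives the same $n^{1/2}$ rate and limit law.

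For variable selection, let $\check\beta_n\in\mathbb R^{d_n}$ be a sparsest vector satisfying $R_n(\check\beta_n)\le n^{-1/4}$. Let $\hat\beta_n^*$ be the result of Newton's method for $D_n$ on the support of $\check\beta_n$, started at $\check\beta_n$. Competing models are separated from the truth by

$$\kappa(d)=\inf\{R(\beta):\beta\in\mathbb R^d,\ \|\beta\|_0\le k,\ \operatorname{supp}\beta\ne\{1,\dots,k\}\}.$$

**Theorem 3.** Assume Conditions (A) and (B), and let the $k\ge1$ active covariates be case-identified. Suppose that $\log d_n=o(n^{1/6})$ and $n^{1/4}\kappa(d_n)\to\infty$. Then $\hat\beta_n^*$ has support $\{1,\dots,k\}$ with probability tending to one, and the first $k$ components of $n^{1/2}(\hat\beta_n^*-\beta_0)$ converge in distribution to $N(0,\mathcal B_k^{-1})$.

At each time there are $S$ equations $\Psi_s=0$, and one is spent on the baseline. This suggests that at most $S-1$ coefficients can be estimated. However, failures change the composition of the risk sets, so different times give different equations. The next theorem shows that this is almost always enough.

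Let $F$ be any law on $[-1,1]^p$ whose support has an interior point. List the monomials in $p$ variables as $P_1,P_2,\dots$. Fix $\sigma\in(0,1/2]$, however small, and put

$$F_\zeta(dz)\ \propto\ \Big\{1+\sigma\sum_{l\ge1}2^{-l}\zeta_lP_l(z)\Big\}F(dz). \tag{4}$$

"Almost every $\zeta$" refers to independent uniform $\zeta_l$ on $[-1,1]$.

**Theorem 4.** Assume Conditions (A) and (B), with $p\ge k\ge1$. Suppose that in stratum 2 the covariates are time-fixed and independent of censoring, and that the first $p$ have law $F_\zeta$ and are independent of any remaining covariates. Hold the rest of the distribution fixed, including that of stratum 1. For almost every $\zeta$:

(i) the first $p$ covariates are case-identified;

(ii) if the sequence of covariates is infinite, then $d^{\gamma}\kappa(d)\to\infty$ for every $\gamma>0$.

Consequently, the conclusion of Theorem 3 holds whenever $k\le d_n=O(n^A)$ for some finite $A$, even if $S=2$ and there is no subcohort.

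## 4 Considerations in Practical Use

### 4.1 Amount of Information

For one covariate, the efficiency of $\hat\beta_n$ relative to the full-cohort bound is the fraction of covariate variance explained by the strata, computed within risk sets with weights $1/h$.

For example, take a time-fixed binary exposure $Z=\pm1$ and a constant baseline. The equation $\partial_a\ell_{sm}=0$ reads

$$\frac{\text{unexposed cases}}{a-\beta}+\frac{\text{exposed cases}}{a+\beta}=\text{person-time}.$$

Two strata with different prevalences give two linear equations for the two reciprocal hazards. Suppose the strata are equally large, with prevalences 0.1 and 0.9. As $\tau\to0$, the relative efficiency tends to $0.64$ if exposure has no effect, and to $128/209\approx0.61$ if exposure doubles the hazard.

Directions identified only through the changing risk sets can be estimated much less precisely.

**Proposition 1.** Assume Conditions (A) and (B), with $d$ time-fixed covariates, a constant baseline, and censoring independent of the covariates within each stratum. Suppose $\vartheta=\tau\|\beta_0\|_1\in(0,1)$. For each integer $j\ge1$ with $j(S-1)<d$, the $\{j(S-1)+1\}$th largest eigenvalue of $\mathcal B$ is at most $16d\,\vartheta^{2j}\int_0^\tau w\,dt$.

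Here $\vartheta$ is less than the cumulative baseline hazard. With rare events, a study in this setting should therefore have more strata than coefficients, despite Theorem 4.

### 4.2 Estimation Procedure

**Step 1** Tabulate the person-time and the covariates of the cases by stratum and interval.

**Step 2** Search supports in order of size until a vector with $R_n(\beta)\le n^{-1/4}$ is found. If no selection is wanted, minimize $R_n$ instead, or use $\tilde\beta_n$ when a subcohort exists.

**Step 3** Minimize (2) on the chosen support by Newton's method. Each inner maximization is concave and one-dimensional.

**Step 4** Estimate the covariance by the inverse Hessian of $D_n$.

## 5 Discussion

The decomposition in Theorem 1 rests on additivity. In model (1), the score for a stratum's baseline does not involve the covariates of any noncase, so it is observed at every sampling fraction. The corresponding Cox score does involve them, and the argument does not carry over.

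Without a subcohort, the common baseline becomes an identifying assumption. It is credible when the strata come from a surrogate that carries no further risk given $Z$. It is less credible for strata based on age or sex. Under Condition (C), allowing a separate baseline in each stratum leaves zero information, because $\mathcal J_s(0)=0$.

Our selection result allows more candidates than that of Ni & Cai and needs no subcohort. On the other hand, it keeps the active coefficients fixed and uses a combinatorial search. For positive sampling fractions, Theorem 1 reduces the information calculation to a single stratum, but we have not constructed an estimator attaining $\mathcal J_s(\alpha_s)$. Finite-sample performance has not been studied.

## Appendix

### A.1 Regularity Conditions

**(A)** Subjects are independent and, within each stratum, identically distributed with a law not depending on $n$. Also $n_s/n\to\pi_s>0$. The baseline $h_0$ is Lipschitz. Each $Z_j(\cdot)$ is right-continuous with values in $[-1,1]$, and $E_s|Z_j(t)-Z_j(u)|\le L|t-u|$ for a constant $L$.

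**(B)** For all $t\in[0,\tau]$, $\epsilon+\|\beta_0\|_1<h_0(t)<\epsilon^{-1}-\|\beta_0\|_1$. Censoring has hazard $\mu_s(t,Z)\le L$ on $[0,\tau)$, and subjects still at risk are censored at $\tau$.

**(C)** $\mu_s(t,Z)\ge1/L$ on $[0,\tau)$.

Below, $C$ denotes a positive constant that may change between appearances. Under (A) and (B), $\operatorname{pr}(X=\tau\mid Z)\ge1/C$ and $E_s|Y(t)-Y(u)|\le C|t-u|$. Hence $w_s\ge1/C$, and $w_s$, $\bar z_s$ and $\bar z$ are Lipschitz. The set $\Theta$ is convex, and $\epsilon\le a+\beta^TZ(t)\le\epsilon^{-1}$ on it.

### A.2 Proof of Theorem 1

*Scores.* Consider submodels indexed by $x$ near zero, with coefficient $\beta_0+xv$ and baseline $h_0+xc$. In stratum $s$, multiply the covariate law by $1+xq_s(Z)$ and the censoring hazard by $1+x\gamma_s(t,Z)$. Here $c$ is Lipschitz, $q_s$ and $\gamma_s$ are bounded, and $E_sq_s=0$. The full-data score is

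$$\dot\ell_s=\int\frac{v^TZ+c}{h}\,dM+\nu_s,\qquad \nu_s=q_s+\int\gamma_s\,dM^c,$$

where $M^c$ is the martingale of censoring before $\tau$.

These submodels are differentiable in quadratic mean, and the score for $O$ is $E_s(\dot\ell_s\mid O)$ (van der Vaart, 1998, Section 25.5). Given the subcohort indicators, the subjects are independent. The information in the submodel is therefore $\sum_s\pi_s\|\dot\ell_s\|_s^2$, where

$$\|f\|_s^2=\alpha_sE_sf^2+(1-\alpha_s)E_s[\{E_s(f\mid O)\}^2].$$

By definition, $v^T\mathcal I(\alpha)v$ is the infimum of this information over $c$ and the $\nu_s$. When $\mathcal I(\alpha)$ is nonsingular, the limit law of every regular estimator has $N\{0,\mathcal I(\alpha)^{-1}\}$ as a convolution factor (van der Vaart & Wellner, 1996, Theorem 3.11.2).

*Decomposition.* For a bounded nonrandom function $\psi$, put

$$Q(\psi)=\int\frac{\psi}{h}\,dM=\frac{\Delta\psi(X)}{h(X,Z)}-\int_0^X\psi\,dt .$$

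This is a function of $O$. Its inner product with any $f$, in the seminorm $\|\cdot\|_s$, is therefore $E_s\{Q(\psi)f\}$ for every $\alpha_s$.

Let $g_s=v^T(Z-\bar z_s)/h$ and $W_s=\int g_s\,dM$, so that

$$\dot\ell_s=Q(v^T\bar z_s+c)+W_s+\nu_s .$$

The definition of $\bar z_s$ gives $E_s\{Y(t)g_s(t)\}=0$. Thus $E_s\{Q(\psi)W_s\}=\int\psi E_s(Yg_s)dt=0$. Given $Z$, the processes $M$ and $M^c$ are orthogonal martingales, so $\nu_s$ is uncorrelated with both $Q(\psi)$ and $W_s$. It follows that

$$\sum_s\pi_s\|\dot\ell_s\|_s^2=\int\sum_sw_s(v^T\bar z_s+c)^2dt+\sum_s\pi_s\|W_s+\nu_s\|_s^2 .$$

The first term has minimum $v^T\mathcal Bv$, attained at $c=-v^T\bar z$. With a single stratum this minimum is zero, so

$$v^T\mathcal J_s(\alpha_s)v=\inf_{\nu_s}\|W_s+\nu_s\|_s^2. \tag{5}$$

This proves the decomposition. Taking $\nu_s=0$ gives $\mathcal J_s\le\mathcal W_s$. The inequality $\|W_s+\nu_s\|_s^2\ge\alpha_sE_sW_s^2$ gives the lower bound. Moreover, (5) is an infimum of continuous nondecreasing functions of $\alpha_s$, so it decreases to its value at zero as $\alpha_s\downarrow0$.

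*The value at zero.* Assume (C), and drop the subscript $s$. Let $\eta(t,Z)$ be bounded and uniformly Lipschitz in $t$, with $E\{Y(t)\eta(t,Z)\}=0$ for all $t$. The choices

$$q=\eta(0,Z),\qquad \gamma=(h\eta-\partial_t\eta)/\mu$$

define an admissible nuisance score $\nu$. Direct integration gives

$$f:=\nu-\int\eta\,dM=(1-\Delta)\{\eta(X,Z)+1(X<\tau)\gamma(X,Z)\}.$$

We claim that $E(f\mid O)=0$. On cases, $f=0$. For subjects censored at $\tau$, we have $E\{f1(X=\tau)\}=E\{Y(\tau)\eta(\tau,Z)\}=0$. For earlier censoring, put $y(t,Z)=\exp\{-\int_0^t(h+\mu)du\}$. The conditional subdensity of censoring at $t$ is $y\mu$, and for almost every $t$,

$$E\{y\mu(\eta+\gamma)\}=-\frac{d}{dt}E(y\eta)=0 .$$

This proves the claim. Using $-\nu$ in (5), together with Jensen's inequality, we obtain

$$v^T\mathcal J(0)v\le E\Big\{\int(g-\eta)\,dM\Big\}^2=E\int Yh(g-\eta)^2dt. \tag{6}$$

Extend $g$ by zero beyond $\tau$. For $x>0$, put

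$$g_x(t)=x^{-1}\int_t^{t+x}g(u)\,du,\qquad \eta_x=g_x-E(Yg_x)/E(Y).$$

Each $\eta_x$ meets the requirements above. As $x\downarrow0$, $g_x\to g$ in $L^2(dt\times dP)$. Since $E(Yg)=0$, also $\eta_x\to g$. The right side of (6) tends to zero, so $\mathcal J(0)=0$. ∎

### A.3 A Uniform Approximation

**Lemma 1.** Assume (A) and (B). Fix $p$, and suppose $\delta_n=n^{-1/3}\{\log(nd_n)\}^{1/2}\to0$. Let $f(z)$ be a product of at most two of the first $d_n$ coordinates, divided by $(a+\beta^Tz)^j$, where $j\in\{1,2\}$, $\beta\in\mathbb R^{d_n}$, $(a,\beta)\in\Theta$ and $\|\beta\|_0\le p$. With probability tending to one, simultaneously for all such $f$, all $s$ and $m$, and all $t$ in the closure of $I_m$,

$$\Big|\frac1{n_sb}\sum_i\int_{I_m}f(Z_{si})\,dN_{si}-E_s\big[Y(t)h(t,Z)f\{Z(t)\}\big]\Big|\le C\delta_n,$$

$$\Big|\frac1{n_sb}\sum_i\int_{I_m}Y_{si}\,du-E_sY(t)\Big|\le C\delta_n .$$

*Proof.* The displayed expectations are Lipschitz in $t$, uniformly in $f$. The mean of each empirical term is the average over $I_m$ of the corresponding expectation. Its bias is therefore $O(b)=O(\delta_n)$.

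Each summand is bounded and has variance $O(b)$. By Bernstein's inequality, an empirical term deviates from its mean by more than $x\le1$ with probability at most $2\exp(-nbx^2/C)$.

The permitted $(a,\beta)$ have an $n^{-1}$-net in $\ell_1$ with at most $(nd_n)^C$ points. The empirical terms are Lipschitz in $(a,\beta)$ with constant $C/b$, so passing to the net costs $O\{(nb)^{-1}\}=o(\delta_n)$. Take $x$ to be a large multiple of $\delta_n$, and apply a union bound over the net, the coordinates and the cells. ∎

On the event in Lemma 1, every cell contains a case when $n$ is large, and

$$\sup\{|R_n(\beta)-R(\beta)|:\|\beta\|_0\le p,\ R(\beta)<\infty\}\le C\delta_n. \tag{7}$$

### A.4 Proof of Theorem 2

Work on the event of Lemma 1 with $d_n=p$, so that $\delta_n^2=o(n^{-1/2})$. Until limits are taken, use $n_s/n$ in place of $\pi_s$ in all definitions. Let $t_m=mb$ and $\theta_m=(h_0(t_m),\beta_0)$. Put $l_{sm}=\ell_{sm}/(nb)$. The index $s=0$ denotes a sum over strata, so that $l_{0m}=\sum_{s\ge1}l_{sm}$ and $w_0=w$.

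By (B), balls of a fixed radius about the $\theta_m$ lie in $\Theta$. Lemma 1 gives, uniformly on these balls,

$$U_{sm}:=\partial_al_{sm}(\theta_m)=O(\delta_n),\qquad -\nabla^2l_{sm}(\theta)=H_s(t_m)+O(\delta_n+\|\theta-\theta_m\|), \tag{8}$$

where for $s\ge1$

$$H_s=\begin{pmatrix}w_s&w_s\bar z_s^T\\ w_s\bar z_s&\pi_sE_s(YZ^{\otimes2}/h)\end{pmatrix}.$$

Each $l_{sm}$ is strictly concave in $a$, and $w_s\ge1/C$. For $\beta$ in a sufficiently small fixed ball about $\beta_0$, its maximizer $a_{sm}(\beta)$ is therefore smooth. By (8), for $0\le s\le S$,

$$\begin{aligned}a_{sm}(\beta)-h_0(t_m)&=O(\delta_n+\|\beta-\beta_0\|),\\ a_{sm}(\beta_0)-h_0(t_m)&=U_{sm}/w_s(t_m)+O(\delta_n^2).\end{aligned} \tag{9}$$

*The Hessian.* The Hessian of $\max_al(a,\beta)$ is $l_{\beta\beta}-l_{\beta a}l_{a\beta}/l_{aa}$, evaluated at the maximizer. Substitute (8) and (9) in (2). The lower right blocks of the $H_s$ cancel, leaving

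$$\sum_{s\ge1}w_s\bar z_s^{\otimes2}-w\bar z^{\otimes2}=\sum_{s\ge1}w_s\phi_s^{\otimes2}$$

at each $t_m$. Summing over $m$ gives

$$G_n(\beta):=n^{-1}\nabla^2D_n(\beta)=\mathcal B_p+O(\delta_n+\|\beta-\beta_0\|). \tag{10}$$

*The gradient.* By (8) and (9),

$$\begin{aligned}n^{-1}\nabla D_n(\beta_0)&=b\sum_m\sum_{s\ge1}\big[\partial_\beta l_{sm}\{a_{sm}(\beta_0),\beta_0\}-\partial_\beta l_{sm}\{a_{0m}(\beta_0),\beta_0\}\big]\\ &=-b\sum_m\sum_{s\ge1}\phi_s(t_m)U_{sm}+O(\delta_n^2).\end{aligned} \tag{11}$$

For $t\in I_m$, write $h_{si}^*(t)=h_0(t_m)+\beta_0^TZ_{si}(t)$. Then

$$bU_{sm}=\frac1n\sum_i\int_{I_m}\frac{dM_{si}}{h_{si}^*}+\frac1n\sum_i\int_{I_m}\{h_0(t)-h_0(t_m)\}\frac{Y_{si}}{h_{si}^*}\,dt .$$

The contribution of the second term to (11) is an average of independent subject terms, each $O(b)$. Its standard deviation is $O(bn^{-1/2})$. Up to sign, its mean is

$$\sum_m\int_{I_m}\{h_0(t)-h_0(t_m)\}\sum_{s\ge1}\phi_s(t_m)\{w_s(t_m)+O(b)\}\,dt=O(b^2),$$

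because $\sum_sw_s\phi_s=0$. Both are $o(n^{-1/2})$.

In the martingale term, $\phi_s(t_m)/h_{si}^*$ converges uniformly to $\phi_s/h$. The martingale isometry now gives

$$-n^{-1/2}\nabla D_n(\beta_0)=n^{-1/2}\sum_{s,i}\int\frac{\phi_s}{h}\,dM_{si}+o_p(1). \tag{12}$$

The summands are independent, bounded and centred. The right side converges in distribution to $N(0,\mathcal B_p)$.

*Part (i).* Let $\lambda$ be the smallest eigenvalue of $\mathcal B_p$. By (10), there is a fixed ball about $\beta_0$ on which $\|G_n-\mathcal B_p\|\le\lambda/5$ with probability tending to one. Strong convexity and (12) give a unique minimizer $\hat\beta_n$ in this ball, at distance $O_p(n^{-1/2})$ from $\beta_0$. Expanding $\nabla D_n(\hat\beta_n)=0$ by (10) gives the stated representation. Convergence of the Hessian also follows from (10).

A Newton step from $\beta$ multiplies $\beta-\hat\beta_n$ by $G_n(\beta)^{-1}\{G_n(\beta)-\bar G\}$, where $\bar G$ averages $G_n$ over the segment from $\hat\beta_n$ to $\beta$. This matrix has norm at most $(2\lambda/5)/(4\lambda/5)=1/2$. The iteration therefore converges from any consistent start.

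When all covariates are fitted, the limiting covariance of (12) with any score in Section A.2 is $\int\sum_sw_s\phi_s(v^T\bar z_s+c)\,dt=\mathcal Bv$. By Le Cam's third lemma, $\hat\beta_n$ is regular.

*Part (ii).* The function $R$ is continuous on the compact set where it is finite. Indeed, $\Psi_s$ is uniformly Lipschitz in $(a,\beta)$, and the endpoints of the permitted interval for $a$ are Lipschitz in $\beta$. If $\beta_0$ is the only zero of $R$, then (7) makes every minimizer of $R_n$ consistent.

Now let $\min_s\tilde n_s\to\infty$. With probability tending to one, each stratum has a sampled noncase followed to $\tau$. For bounded $f$, the sum $n_s^{-1}\sum_i\rho_{si}(t)Y_{si}(t)f\{Z_{si}(t)\}$ then has two parts. One is the contribution of the cases. The other is the fraction of subjects who are noncases at risk, multiplied by the mean of $f$ among those sampled. The sum is thus bounded and converges in probability to $E_s[Y(t)f\{Z(t)\}]$ for each $t$.

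Hence $\tilde Z(t)\to e(t)=\sum_s\pi_sE_s(YZ)/\sum_s\pi_sE_sY$ in probability. By bounded convergence, $n^{-1}$ times the matrix of the estimating equation converges to

$$\mathcal A=\sum_s\pi_sE_s\int Y(Z-e)^{\otimes2}dt .$$

This matrix is nonsingular, because $v^T\mathcal Av=0$ would force $v^T\phi_s=0$ almost everywhere for every $s$.

With probability tending to one, deleting any one case changes $\tilde Z$ by $O(1/n)$ uniformly in $t$. The version $\tilde Z^{-si}$ computed without subject $(s,i)$ is independent of that subject, so

$$E\int\|\tilde Z^{-si}-e\|\,dN_{si}\le C\int E\|\tilde Z^{-si}-e\|\,dt\to0 .$$

Thus $n^{-1}\sum_{s,i}\int(Z_{si}-\tilde Z)dN_{si}\to\sum_s\pi_sE_s\int(Z-e)dN=\mathcal A\beta_0$ in probability, and $\tilde\beta_n$ is consistent. ∎

### A.5 Proof of Theorem 3

Apply (7) with $p=k$. The assumption on $d_n$ gives $\delta_n=o(n^{-1/4})$. With probability tending to one, $R_n(\beta_0)\le n^{-1/4}$, and consequently

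$$\|\check\beta_n\|_0\le k,\qquad R(\check\beta_n)\le2n^{-1/4}<\kappa(d_n).$$

The support of $\check\beta_n$ is then $\{1,\dots,k\}$. Continuity of $R$, compactness and case-identification make $\check\beta_n$ consistent. Theorem 2(i) with $p=k$ completes the proof. ∎

### A.6 Proof of Theorem 4

Let $\Lambda_\zeta(f)$ be the integral of $f$ against the unnormalized measure in (4). Probabilities in this section refer to $\zeta$.

**Lemma 2.** Let $\mathcal F$ be a set of $r$-tuples of continuous functions on $[-1,1]^p$, compact in the uniform norm. Suppose the components of each tuple are linearly independent on the support of $F$. Then, for all $x>0$,

$$\sup_{(f_1,\dots,f_r)\in\mathcal F}\operatorname{pr}\{\max_j|\Lambda_\zeta(f_j)|\le x\}\le Cx^r .$$

*Proof.* Fix a tuple. Since polynomials are dense, the vectors $(\int f_jP_l\,dF)_{j\le r}$, $l\ge1$, span $\mathbb R^r$. Choose $r$ indices that give a basis. Their determinant stays bounded away from zero on a neighbourhood of the tuple. Given the other $\zeta_l$, the vector $\{\Lambda_\zeta(f_j)\}_{j\le r}$ is an affine image of a uniform vector, and its density is bounded uniformly over that neighbourhood. Finitely many such neighbourhoods cover $\mathcal F$. ∎

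Let $V$ denote the first $p$ covariates. The assumptions on stratum 2 give

$$E_2\{Y(t)f(V)\}=\chi(t,\zeta)\,\Lambda_\zeta(e^{-t\beta_0^Tz}f),\qquad 1/C\le\chi(t,\zeta)\le C. \tag{13}$$

Fix distinct times $u_1,\dots,u_r\in[0,\tau]$. Constants may depend on these times. We use the elementary fact that exponentials of distinct linear forms are linearly independent over the polynomials on any open set.

*Part (i).* Take $r=p+1$. For $\omega\ge0$ and $\|v\|_1=1$, define

$$\Phi_s(t,c,\omega,v)=E_s\Big[Y(t)\frac{c+v^TV(t)}{h+\omega\{c+v^TV(t)\}}\Big].$$

Then $\Psi_s\{t,h_0(t)+\omega c,\beta_0+\omega v\}=-\omega\Phi_s(t,c,\omega,v)$. When the denominator is positive, $\Phi_1=0$ forces $|c|\le1$.

Let $\mathcal K$ consist of the points $(\omega,v,c_1,\dots,c_r)$ such that, for every $j$,

$$|c_j|\le1,\qquad (h_0(u_j)+\omega c_j,\ \beta_0+\omega v)\in\Theta,\qquad \Phi_1(u_j,c_j,\omega,v)=0 .$$

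This set is compact and does not depend on $\zeta$.

If case-identification fails, some point of $\mathcal K$ satisfies

$$\Phi_2(u_j,c_j,\omega,v)=0\quad\text{for all }j. \tag{14}$$

Indeed, a zero $\beta\ne\beta_0$ of $R$ gives such a point with $\omega>0$. If instead $v^T\mathcal B_pv=0$, then $v^T\bar z_1=v^T\bar z_2$ everywhere by continuity. We may then take $\omega=0$ and $c_j=-v^T\bar z_1(u_j)$.

On the segment between two sufficiently close points of $\mathcal K$, the denominators lie in $[\epsilon/2,2/\epsilon]$. On that segment,

$$\partial_c\Phi_1=E_1\big[Yh/\{h+\omega(c+v^TV)\}^2\big]\ge1/C,$$

and the derivatives in $\omega$ and $v$ are bounded. By the mean value theorem, $\mathcal K$ is a finite union of Lipschitz graphs over bounded sets of $(\omega,v)$. Since $(\omega,v)$ has $p$ free dimensions, $\mathcal K$ contains an $x$-net of at most $Cx^{-p}$ points for each $x\le1$.

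Associate with each point of $\mathcal K$ the functions

$$f_j(z)=e^{-u_j\beta_0^Tz}\frac{c_j+v^Tz}{h_0(u_j)+\beta_0^Tz+\omega(c_j+v^Tz)},\qquad j=1,\dots,r .$$

This map is Lipschitz in the uniform norm, so its image is compact. Each rational factor is nonzero because $v\ne0$. The exponents are distinct because $\beta_0\ne0$. Clearing denominators shows that the $f_j$ are linearly independent on the support of $F$, so Lemma 2 applies.

By (13), a solution of (14) forces $\max_j|\Lambda_\zeta(f_j)|\le Cx$ at some point of the net. This has probability at most $Cx^{-p}x^{p+1}$. Letting $x\downarrow0$ proves (i).

*Part (ii).* Take $r>k$. Every $\beta$ in the definition of $\kappa(d)$ has $\beta_i=0$ for some $i\le k$. Split $\beta=(\beta',\beta'')$ and $Z=(V,Z'')$. For $(a_j,\beta)\in\Theta$, independence in stratum 2 and (13) give $\Psi_2(u_j,a_j,\beta)=\chi(u_j,\zeta)\Lambda_\zeta(f_j)$, where

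$$f_j(z)=e^{-u_j\beta_0^Tz}\big[\{h_0(u_j)+\beta_0^Tz\}g_j(z)-1\big], \tag{15}$$

$$g_j(z)=E_2\big\{(a_j+\beta'^Tz+\beta''^TZ'')^{-1}\big\}.$$

Each $g_j$ takes values in $[\epsilon,\epsilon^{-1}]$, is Lipschitz in the maximum norm with constant $\epsilon^{-3}$, and does not depend on $z_i$.

Let $\mathcal F$ contain all tuples (15) formed from functions $g_1,\dots,g_r$ with these three properties, for a common $i\le k$. This set is compact by the Arzelà–Ascoli theorem, and it does not depend on $d$. Restrict a tuple to a segment in the support of $F$ parallel to the $i$th axis. There $f_j$ equals $e^{-u_j\beta_{0i}z_i}$ times a polynomial of degree exactly one. Since $\beta_{0i}\ne0$, these functions are linearly independent. Lemma 2 therefore applies with a constant independent of $d$.

Fix $x\le1$ and one of the at most $(d+1)^k$ competing supports. Let $\mathcal K_x$ be the set of $(\beta,a_1,\dots,a_r)$ such that $\beta$ vanishes outside that support and, for every $j$,

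$$(a_j,\beta)\in\Theta,\qquad |\Psi_1(u_j,a_j,\beta)|\le x .$$

This set does not depend on $\zeta$. On the convex set $\Theta$, we have $-\partial_a\Psi_1\ge1/C$ and $\|\partial_\beta\Psi_1\|_\infty\le C$. Thus two points of $\mathcal K_x$ whose $\beta$ components differ by at most $x$ in $\ell_1$ have $a_j$ components differing by at most $Cx$. Hence $\mathcal K_x$ contains a $Cx$-net of at most $Cx^{-k}$ points.

If $\kappa(d)<x$, then for some support there is a point of $\mathcal K_x$ with $\max_j|\Psi_2(u_j,a_j,\beta)|\le x$. At a nearby point of the net, $\max_j|\Lambda_\zeta(f_j)|\le Cx$. Lemma 2 and a union bound give

$$\operatorname{pr}\{\kappa(d)<x\}\le Cd^kx^{r-k}.$$

Given $\gamma>0$, put $x=d^{-\gamma/2}$ and choose $r$ with $\gamma(r-k)/2\ge k+2$. By the Borel–Cantelli lemma, almost surely $\kappa(d)\ge d^{-\gamma/2}$ for all large $d$. Applying this to a sequence of values of $\gamma$ tending to zero proves (ii).

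Finally, (i) implies that the first $k$ covariates are case-identified. Since $\kappa$ is nonincreasing, (ii) gives $n^{1/4}\kappa(d_n)\to\infty$ whenever $d_n=O(n^A)$. Theorem 3 applies. ∎

### A.7 Proof of Proposition 1

Under the assumptions, $h$ does not depend on $t$, and

$$\bar z_s(t)=\frac{E_s(Ze^{-t\beta_0^TZ}/h)}{E_s(e^{-t\beta_0^TZ}/h)}.$$

For complex $t$ with $|t|\le1/\|\beta_0\|_1$, the argument of $e^{-t\beta_0^TZ}$ lies in $[-1,1]$. Since $\cos1>1/2$, the function $v^T\bar z_s$ is analytic on this disc and bounded by $2\|v\|_1$.

Require that $v^T(\bar z_s-\bar z_1)$ have a zero of order at least $j$ at the origin, for $s=2,\dots,S$. This imposes at most $j(S-1)$ linear conditions on $v$. For such $v$, the Schwarz lemma gives $|v^T(\bar z_s-\bar z_1)|\le4\|v\|_1\vartheta^j$ on $[0,\tau]$. Therefore

$$v^T\mathcal Bv\le\int\sum_sw_s\{v^T(\bar z_s-\bar z_1)\}^2dt\le16d\,\vartheta^{2j}\|v\|_2^2\int_0^\tau w\,dt .$$

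The Courant–Fischer theorem completes the proof. ∎
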